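\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\bJ}{\bm J}
\newcommand{\bB}{\bm B}
\newcommand{\bV}{\bm V}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bD}{\bm\Delta}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\rH}{{\rm H}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\title{\bf On-Line Learning with Restricted Training Sets:\\
Macroscopic Chaos from a Convex Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We prove that the learning curves of a large perceptron, trained on-line on
$p=\alpha N$ recycled examples, can be chaotic for every $\alpha>0$. The inputs
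are isotropic Gaussian and the teacher output has a continuous distribution.
The algorithm is stochastic gradient descent on a smooth convex loss, with
constant step size and weight decay. The loss and the small decay rate are
specially constructed, and the rule is Hebbian on all but an arbitrarily small
fraction of the examples. The excess of the squared weight norm over its
Hebbian value can be made to satisfy any equation from a broad class of bounded
nonlinear delay equations, to any prescribed accuracy and at all times. In
particular, one fixed rule produces, in the deterministic limit $N\to\infty$,
an infinite train of peaks whose heights approximate any desired sequence in a
given range. The sequence is selected by the initial weight norm alone. With
fresh examples the same rule stays close to the Hebbian solution forever.
\end{abstract}

\tableofcontents

\section{Introduction}

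When a large perceptron receives a new Gaussian example at every step, its
learning is described by two numbers: the squared length $Q$ of the weight
vector and its overlap $R$ with the teacher. For any fixed rule these obey an
autonomous differential equation in the plane~\cite{MC}, so the
Poincar\'e--Bendixson theorem excludes chaos. Much less is known about the
possible behaviour when examples are drawn repeatedly from a \emph{restricted}
training set, whose size $p=\alpha N$ is proportional to the number of inputs.

Rae, Sollich and Coolen~\cite{RSC} solved this problem for the Hebbian rule, in
order to provide a test for general theories. They found that the system forgets
its initial state, and that the generalization error has at most one turning
point. Linear learning is also solvable~\cite{SB}, and leads to a linear
Volterra equation~\cite{PLPP}. For general rules, Coolen and Saad~\cite{CS}
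proposed a closure in terms of the field distribution. Heimel and
Coolen~\cite{HC} derived exact mean-field equations and, under further
hypotheses, analysed their stationary states. Mean-field limits have since been
proved for gradient flow~\cite{CCM}, for its stochastic version~\cite{NI}, and
for single-example updates by Fan and Wang~\cite{FW}. These theorems show that
the learning curves are deterministic. They do not say what the curves can do,
and the long-time behaviour is left open in~\cite{FW}. It is natural to expect
the Hebbian picture to survive at least for convex losses with weight decay,
since the objective then has a unique minimum.

We show that it does not. For Gaussian inputs, any teacher with a continuously
distributed output, and any finite $\alpha$, we construct convex losses for
which $Q$ follows a prescribed nonlinear delay equation, with a residual that is
uniformly small in time (Theorem~\ref{th:main}). For a suitable equation the
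limiting curves realize every infinite sequence of high and low peaks
(Theorem~\ref{th:chaos}). Overtraining can thus recur forever, in an order that
depends sensitively on a \emph{macroscopic} initial condition. The cause is the
recycling of examples: on an infinite training set the same rules are almost
Hebbian (Proposition~\ref{pr:fresh}).

The construction starts from an observation in~\cite{RSC}: the field of a
training example is a Gaussian variable plus a term that records the example's
own presentations. We use the second term as a memory and the first as a
communication channel. A small group of examples each run a finite automaton,
whose state is stored in the example's field. Each measures the Gaussian noise
produced by the others, and occasionally adds to that noise with a strength
computed from its measurements. Our estimates depend on the size of the updates
but not on their derivatives, and this is why they hold for all times.

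Chaos in gradient descent with large steps is known in fixed
dimension~\cite{KT,CBGA}. There it concerns the individual iterates of a
deterministic map. Here single steps are infinitesimal and randomly ordered, and
the chaos appears in continuous, self-averaging curves. The phenomenon is closer
to the collective chaos of globally coupled maps~\cite{SK}. The strategy of
realizing prescribed dynamics inside a restricted class of systems is known from
parabolic equations~\cite{Pol}, and computing with a crowd of identical automata
is known from population protocols~\cite{AADFP}. We also use a union bound of
restricted isometry type~\cite{CT} and the interval covering argument
of~\cite{LY}.

\section{Definitions and Main Results}

The training set consists of $p=\alpha N$ independent examples
$(\bxi^\mu,z^\mu)$; the rounding of $\alpha N$ plays no role. The inputs are
standard Gaussian vectors in $\R^N$. The teacher has a unit weight vector $\bB$,
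and its output $z$ is a measurable function of the field $y=\bB\cdot\bxi$ and of
an independent uniform noise variable. Outputs are drawn once, before learning
starts. We assume throughout that
\begin{equation}
\text{the distribution of $z$ has no atoms,}
\label{atomless}
\end{equation}
and we put $\rho=\E[y\sgn z]$. Examples are the linear teacher $z=y$ and the
corrupted teacher field $z=y+\Sigma Z$ of Gaussian weight noise. Here and below
$Z$ is a standard Gaussian variable. Any binary teacher $T$ is covered if each
example also carries an independent, continuously distributed positive tag which
the rule may read: take $z$ to be the product of $T$ and the tag.

When example $\mu$ is presented, the student weights change according to
\begin{equation}
\bJ\ \to\ \Big(1-\frac\gamma N\Big)\bJ+\frac1N\,\bxi^\mu\,G(x_\mu,z^\mu),
\qquad x_\mu=\bJ\cdot\bxi^\mu .
\label{update}
\end{equation}
Each example is presented at the times of its own Poisson clock, of rate
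$1/\alpha$. This is sampling with replacement, with $N$ steps per unit time on
average. The initial weights are independent of everything else, and are
independent centred Gaussians of variance $Q_0/N$, with $Q_0\in[0,1]$. The
observables are $Q_N=\bJ^2$, $R_N=\bB\cdot\bJ$ and the generalization error
$E_{\rm g}=\pi^{-1}\arccos(R_N/\sqrt{Q_N})$.

For the Hebbian rule $G=\gamma\sgn z$, the calculation of~\cite[Section 3]{RSC}
gives the limits
\begin{equation}
R_\rH(t)=\rho(1-e^{-\gamma t}),\qquad
Q_\rH(t)=e^{-2\gamma t}Q_0+\frac\gamma2(1-e^{-2\gamma t})
+\Big(\frac1\alpha+\rho^2\Big)(1-e^{-\gamma t})^2 .
\label{hebb}
\end{equation}
We modify this rule on a small set $\cM$ of outputs:
\begin{equation}
G(x,z)=\begin{cases}\gamma\sgn z,& z\notin\cM,\\ \Phi(x)-x,& z\in\cM.\end{cases}
\label{rule}
\end{equation}
We call~(\ref{rule}) a \emph{convex $\delta$-modification of Hebb's rule} if
$0<\gamma<\delta$ and $\Prob(z\in\cM)<\delta$, and if $\Phi$ is smooth, $\Phi'$
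has compact support and $\Phi'\le1$. The last condition says that
$G=-\partial_x\mathcal L$ for a loss $\mathcal L(x,z)$ which is convex in $x$.
Then~(\ref{update}) is stochastic gradient descent, with step $1/N$, on the
strongly convex function
$p^{-1}\sum_\mu\mathcal L(\bJ\cdot\bxi^\mu,z^\mu)+\frac\gamma2\bJ^2$.

For every such rule, $Q_N(t)$ and $R_N(t)$ converge in probability to
deterministic curves $Q(t)$ and $R(t)$, which are continuous in $(t,Q_0)$. The
limits are the same if time is defined as the number of steps divided by $N$. We
deduce these facts from~\cite{FW} in Appendix~\ref{app:limit}. Given a unit of
time $t_*$, we define the excess squared length
\[
u_N(\theta)=Q_N(t_*\theta)-Q_\rH(t_*\theta)\quad(\theta\ge0),\qquad
u_N(\theta)=0\quad(\theta<0),
\]
and write $u(\theta)$ for its limit. Finally, let
$\sigma(Q_0)=\Prob(\sqrt{Q_0}\,Z>1)$.

\begin{theorem}\label{th:main}
Fix $\alpha\in(0,\infty)$ and a teacher satisfying~(\ref{atomless}). Let
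\begin{itemize}
\item $F:\R^d\to[0,\infty)$ be bounded and continuous, with $F(0)=0$;
\item $\kappa:[0,\infty)\to\R^d$ be integrable, with compact support;
\item $\varphi:\R\to[0,\infty)$ be continuous, with compact support in
$[0,\infty)$.
\end{itemize}
For every $\delta\in(0,1)$ there are a convex $\delta$-modification of Hebb's
rule, a time unit $t_*$ and an $N_0$ with the following property. For each
$N\ge N_0$, $Q_0\in[0,1]$ and $\theta\ge0$, with probability at least
$1-\delta$,
\begin{equation}
\Big|u_N(\theta)-F\Big(\int_0^\infty\!\kappa(s)\,u_N(\theta-s)\,ds\Big)
-\sigma(Q_0)\varphi(\theta)\Big|\le\delta,
\qquad |R_N(t_*\theta)-R_\rH(t_*\theta)|\le\delta .
\label{volterra}
\end{equation}
The limiting curves $u$ and $R$ satisfy~(\ref{volterra}) for all $\theta\ge0$
and all $Q_0\in[0,1]$.
\end{theorem}

\begin{theorem}\label{th:chaos}
Fix $\alpha$ and the teacher as above, and let $0<H_-<H_+$ and $\delta>0$. There
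are a convex $\delta$-modification of Hebb's rule and a time unit $t_*$ with the
following property. For every sequence $H_0,H_1,\ldots$ in $[H_-,H_+]$ there are
a $Q_0\in(0,1]$ and times $\theta_j$, with $\theta_0=2$ and
$|\theta_{j+1}-\theta_j-40|\le\delta$, such that the limiting curves obey
\begin{equation}
\Big|u(\theta)-\sum_{j\ge0}H_j\,\big(1-|\theta-\theta_j|\big)_+\Big|\le\delta,
\qquad |R(t_*\theta)-R_\rH(t_*\theta)|\le\delta
\qquad\text{for all }\theta\ge0 .
\label{peaks}
\end{equation}
\end{theorem}

The rule in Theorem~\ref{th:chaos} does not depend on the sequence. Once the
Hebbian transient in~(\ref{hebb}) has died out, the limiting generalization
error is
\[
E_{\rm g}=\frac1\pi\arccos\frac{\rho}{\sqrt{\rho^2+1/\alpha+u}}+O(\delta).
\]
For $\rho>0$ each peak is therefore an episode of overtraining, and its height
can be placed anywhere strictly between the Hebbian error and $\frac12$.

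Take $\delta$ small and use only the two heights $H_\pm$. The first $j$ peaks
display all $2^j$ patterns as $Q_0$ ranges over $[0,1]$. Hence some two initial
lengths within $2^{1-j}$ of each other give macroscopically different curves by
the $j$th peak. A sequence with ever longer runs of both heights gives a
learning curve that is neither asymptotically stationary nor asymptotically
periodic.

\section{The Rule and Explicit Microscopic Expressions}
\label{sec:rule}

Sections~\ref{sec:rule}--\ref{sec:fields} contain the proof of
Theorem~\ref{th:main}. By rescaling $\theta$ we may assume that $\kappa$ and
$\varphi$ are supported in $[0,1]$. In these sections $t$ is measured in
\emph{epochs}, that is in units of $\alpha$, so that every clock has rate one.
The arguments of $Q_\rH$ and $R_\rH$ are converted accordingly.

We use large integers $k,b,m,n$ and small numbers $\eps,\zeta$, and set
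\begin{equation}
\gamma=\eps^{3/4},\qquad M=\log\frac1\eps,\qquad
A=\sqrt{\frac{2m}{\alpha\eps}},\qquad t_*=2n\alpha .
\label{parameters}
\end{equation}
Thus $\theta=t/2n$. Limits are always taken in the order
\begin{equation}
N\to\infty,\quad\zeta\to0,\quad\eps\to0,\quad n\to\infty,\quad m\to\infty,
\quad b\to\infty,\quad k\to\infty .
\label{order}
\end{equation}
The integer $b$ enters only the analysis.

The set of outputs with $\E[y^2|z]\le2$ has probability at least $\frac12$.
By~(\ref{atomless}) it contains a set $\cM$ of probability exactly $\eps$.
Examples with $z\in\cM$ are called \emph{marked}.

\subsection*{The automaton}

Let $\bar U=\sup F+\sup\varphi$. With $\tau$ an exponential variable of mean one,
independent of $Z$, put
\begin{equation}
g(U)=\Prob\Big(\sqrt{2U(1-e^{-\tau})}\;Z>1\Big).
\label{g}
\end{equation}
This function is continuous and strictly increasing, and $g(0)=0$.

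A \emph{record} $\omega$ is a binary word of length $|\omega|\le2n$. Its newest
bit has age zero. For $s\ge0$ let $\omega(s)$ be the bit of age
$\lfloor sn\rfloor$, or $0$ if there is none, and let
$\bar\omega(s)=k\int_s^{s+1/k}\omega(s')\,ds'$. Define
\begin{equation}
\Psi(\omega)=F\Big(\int_0^1\kappa(s)\,
g^{-1}\big(\min\{\bar\omega(s),g(\bar U)\}\big)\,ds\Big)
+\omega_{\rm old}\,\varphi(|\omega|/n),
\label{Psi}
\end{equation}
where $\omega_{\rm old}$ is the oldest bit. Then $0\le\Psi\le\bar U$, and $\Psi$
vanishes on the empty word. When a bit is appended to a record of length $2n$,
the oldest bit is dropped. Uniform continuity gives the following fact:
\begin{equation}
\text{appending $o(n)$ bits changes $\Psi$ by $o(1)$ as $n\to\infty$, uniformly
in the record.}
\label{slow}
\end{equation}
For the second term of~(\ref{Psi}), note that $\omega_{\rm old}$ can change only
when $|\omega|$ is $0$ or $2n$, where $\varphi$ vanishes.

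A \emph{listening state} is a pair $(c,\omega)$, with a counter
$c\in\mathbb Z_m$. On reading a bit $\beta$ it is succeeded by the
\emph{speaking state} $(c,\omega,\beta)$. This in turn is succeeded by the
listening state with counter $c+1$ and with $\beta$ appended to $\omega$. The
initial state is $(1,\emptyset)$. The \emph{phase} of a state is
$2c\in\mathbb Z_{2m}$ when listening and $2c+1$ when speaking, so it increases
by one at every transition. Phase $1$ is called \emph{loud}.

\subsection*{Its convex realization}

Give the listening state $(c,\omega)$ the value $\lambda=\Psi(\omega)$ if $c=0$,
and $\lambda=0$ otherwise. Number the listening states $i=0,\ldots,n_*-1$ in
order of non-decreasing $\lambda_i$, with the initial state first. To the
listening state $i$ and the speaking state $(i,\beta)$ we assign the
\emph{positions}
\begin{equation}
a_i=-4Mi,\qquad a'_{i\beta}=8Mn_*(2i+2-\beta)+A\sqrt{\lambda_i}.
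\label{positions}
\end{equation}
The \emph{cell} of state $i$ is $(a_i-2M,a_i+2M]$, except that the lowest cell
extends to $-\infty$. We define $\Phi$ in two pieces.
\begin{itemize}
\item For $x$ in cell $i$, let $\Phi(x)=a'_{i\beta}$ with
$\beta=1\{x-a_i>1\}$. Because of the ordering, this is a decreasing step
function on $(-\infty,2M]$.
\item For $|x-a'_{i\beta}|\le M$, let $\Phi(x)$ be the position of the successor
of $(i,\beta)$. These plateaus are at least $6Mn_*$ apart, and their values
differ by less than $4Mn_*$. So $\Phi$ extends smoothly to $(2M,\infty)$ with
$|\Phi'|\le1$ and values in $[a_{n_*-1},0]$. We take it constant before the
first plateau and after the last.
\end{itemize}
All jumps of this function, including the one at $2M$, are downward. We smooth
them monotonically on a union $\cE$ of intervals of total length $\zeta$. The
result has $\Phi'\le1$, as required. Also $\sup|\Phi|\le CA$. Unless stated
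otherwise, $C$ may depend on the data of the theorem and on $k,b,m,n$, but not
on $\eps,\zeta,N,Q_0$ or the time.

\subsection*{The fields of the marked examples}

Let $S$ be the set of marked examples. For vectors indexed by $S$ write
$\langle v,w\rangle=|S|^{-1}\sum_{\mu\in S}v_\mu w_\mu$ and
$\|v\|^2=\langle v,v\rangle$. Put $\bxi^\mu=y_\mu\bB+\bxi^\mu_\perp$. The
vectors $\bxi^\mu_\perp$ are standard Gaussian in $\bB^\perp$ and independent of
all teacher fields and outputs. Let $K_{\mu\nu}=\bxi^\mu\cdot\bxi^\nu/N$. Let
$K$ be the restriction of this matrix to $S$, and $K_\perp$ its analogue for the
$\bxi_\perp^\mu$.

The singular values of a standard Gaussian $j\times j'$ matrix with $j\le j'$
lie within $\sqrt j+s$ of $\sqrt{j'}$, except with probability
$2e^{-s^2/2}$~\cite{DS}. Together with the law of large numbers, this shows for
small $\eps$ that with probability tending to one
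\begin{equation}
\frac{|S|}N=\alpha\eps+O(N^{-1/3}),\qquad \|y\|^2\le3,\qquad
\|K-I\|_{\rm op},\ \|K_\perp-I\|_{\rm op}\le3\sqrt{\alpha\eps}.
\label{typical}
\end{equation}
Also with probability tending to one, the full matrix $(K_{\mu\nu})$ has norm at
most $(2+\sqrt\alpha)^2$, its off-diagonal entries are at most $N^{-1/3}$ in
size, and $\sum_{\nu\notin S}K_{\mu\nu}^2\ge\alpha/2$ for all $\mu\in S$. Let
$\cT$ be the event that all of this holds. It does not involve the clocks.
\emph{From now on all means are restricted to $\cT$, and means of quantities
that concern one marked example include the average over $S$.}

For a parameter $a$ in~(\ref{order}), $o_a(1)$ denotes a quantity whose mean
absolute value, maximized over $Q_0$ and over all times, tends to zero when
upper limits are taken in the order~(\ref{order}) up to and including $a$.

Iterating~(\ref{update}) gives
\begin{equation}
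\bJ=\bJ^\rH+\frac1N\sum_{\mu\in S}w_\mu\bxi^\mu .
\label{split}
\end{equation}
Here $\bJ^\rH$ collects the decayed initial weights and the updates from
unmarked examples, and $w_\mu$ is the decayed sum of the values of $G$ at the
presentations of $\mu$. With $x^\rH_\mu=\bJ^\rH\cdot\bxi^\mu$, the marked fields
are
\begin{equation}
x=w+h,\qquad h=x^\rH+(K-I)w .
\label{fields}
\end{equation}

The vector $\bJ^\rH$ is the Hebbian student for the outputs
$1\{z\notin\cM\}\sgn z$. Its limits are given by~(\ref{hebb}), with $\rho$
changed by $O(\eps)$ and with $\gamma/2$ and $1/\alpha$ multiplied by $1-\eps$.
The convergence is uniform in time, because the terms older than $t$ epochs have
mean square at most $Ce^{-\alpha\gamma t}$. Thus
\begin{equation}
|\bJ^\rH|^2=Q_\rH+o_\eps(1),\qquad \bB\cdot\bJ^\rH=R_\rH+o_\eps(1).
\label{hebbpart}
\end{equation}
Over $b$ epochs, $\bJ^\rH$ changes by $O(\gamma)$ in root mean square. Since it
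is independent of the marked $\bxi^\mu_\perp$, and $\|y\|^2\le3$, we obtain
\begin{equation}
\E\|x^\rH(t)\|^2\le C,\qquad
\E\|x^\rH(t')-x^\rH(t)\|^2\le C\gamma^2\quad(|t'-t|\le b).
\label{xH}
\end{equation}

A presentation of $\mu$ replaces $w_\mu$ by $\Phi(x_\mu)-h_\mu-\gamma w_\mu/N$.
Every other step multiplies it by $1-\gamma/N$. Hence, by~(\ref{typical})
and~(\ref{xH}),
\[
\frac d{dt}\E\|w\|^2\le-\E\|w\|^2
+\E\big\|\Phi(x)-x^\rH-(K-I+\gamma/N)w\big\|^2\le-\tfrac12\E\|w\|^2+CA^2 .
\]
Since $w(0)=0$ and $\alpha\eps A^2=2m$, it follows that at all times
\begin{equation}
\E\|w\|^2\le CA^2,\qquad\E\|h\|^2\le C .
\label{apriori}
\end{equation}

We will often use the following \emph{sampling principle}. If $Y_\mu(t)\ge0$ is
determined by the history before $t$, the mean sum of $Y_\mu$ over the
presentations of $\mu$ in an interval equals the integral of $\E Y_\mu$ over
that interval. Moreover, the gaps that follow a presentation are independent
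exponential variables. So the value of $Y_\mu$ at any one of the last three
presentations before a given time has mean at most a numerical constant times
$\sup_t\int_t^{t+1}\E Y_\mu$.

Let $\tau_1<\tau_2<\cdots$ be the presentation times of a marked example $\mu$.
Write $x_{(j)}$ and $h_{(j)}$ for the values of $x_\mu$ and $h_\mu$ just before
$\tau_j$. Define $e_\mu(t)$ by
\begin{equation}
w_\mu(t)=\Phi(x_{(j)})-h_{(j)}+e_\mu(t),\qquad \tau_j\le t<\tau_{j+1},
\label{wform}
\end{equation}
and $e_\mu=0$ before $\tau_1$. The term $e_\mu$ is the effect of weight decay
since the last presentation. During a gap of length $\tau$, decay removes a
fraction of $w_\mu$ of order $\alpha\gamma\tau$, and $\tau$ is independent of the
initial value. So~(\ref{apriori}) and the sampling principle give
\begin{equation}
\E\|e\|^2\le C\gamma^2A^2=O(\eps^{1/2}).
\label{decay}
\end{equation}
The \emph{reading} at the $j$th presentation is
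\begin{equation}
r_j=x_{(j)}-\Phi(x_{(j-1)})=h_{(j)}-h_{(j-1)}+e_\mu(\tau_j-)\quad(j\ge2),
\qquad r_1=x_{(1)}=h_{(1)} .
\label{reading}
\end{equation}

We now attach an automaton state to each marked example, starting with the
initial state. At a presentation with field $x$, the state is changed as
follows.
\begin{itemize}
\item If $x\in\cE$, it is left as it is.
\item If $x\notin\cE$ lies in cell $i$, it becomes $(i,1\{x-a_i>1\})$.
\item If $x\notin\cE$ and $x>2M$, it becomes the listening state whose cell
contains $\Phi(x)$.
\end{itemize}
A presentation is \emph{proper} if this change is a transition of the automaton
and, when a bit is read, the bit is $1\{r_j>1\}$. Let $\Psi_\mu(t)$ be the value
of $\Psi$ on the current record of $\mu$, and put
\begin{equation}
v_\mu(t)=A\sqrt{\Psi_\mu(t)}\;1\{\text{the phase of $\mu$ is loud}\},\qquad
U(t)=\frac1{|S|}\sum_{\mu\in S}\Psi_\mu(t).
\label{vU}
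\end{equation}

\begin{lemma}\label{le:proper}
In any given interval of at most $5n+b$ epochs, all presentations of a marked
example are proper with probability $1-o_\eps(1)$. Furthermore
$\|w-v\|^2/A^2=o_\eps(1)$.
\end{lemma}

\begin{proof}
Call presentation $j$ \emph{clean} if $x_{(j)}\notin\cE$ and $|r_j|<M$. Call it
\emph{exact} if $\Phi(x_{(j)})$ is the position of the new state. The start
counts as exact, with position $a_0=0$.

A clean presentation that follows an exact one finds the field in the correct
cell or plateau. It is therefore proper and exact. Next consider any two
consecutive clean presentations. If the first has $x\le2M$, it is exact, and so
is the second. If the first has $x>2M$, then $\Phi(x)\le0$, so the second has
$x<M$ and is exact. Hence a presentation is proper and exact whenever it and its
two predecessors, as far as these exist, are clean.

If presentation $j$ is not clean, then either $x_{(j)}\in\cE$, or one of
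$|h_{(j)}|$, $|h_{(j-1)}|$, $|e_\mu(\tau_j-)|$ is at least $M/3$. By
Lemma~\ref{le:edges} in Appendix~\ref{app:estimates}, the first alternative
occurs $o_\zeta(1)$ times per epoch. By~(\ref{apriori}), (\ref{decay}),
Chebyshev's inequality and the sampling principle, the second occurs at most
$C/M^2$ times per epoch on average. This proves the first assertion. It also
shows that the last presentation before a given time is exact with probability
$1-o_\eps(1)$.

After an exact presentation, $|\Phi(x_{(j)})-v_\mu|\le CM$
by~(\ref{positions}). In any case this difference is at most $CA$.
Now~(\ref{wform}) gives $\E\|w-v\|^2\le CM^2+C+A^2o_\eps(1)$, and $M/A\to0$.
\end{proof}

\section{Scalar Observables}
\label{sec:scalar}

We next show that the loud examples add $U(t)$ to the squared length of the
student. The records are complicated functions of the inputs. However, they
change slowly, and in the meantime the clocks randomize the phases.

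Fix $t\ge\sqrt n$ and put $t_0=t-\sqrt n$. For $t'\ge t_0$, define the
\emph{ideal phase} of $\mu$ as its phase at $t_0$ plus the number of its
presentations in $(t_0,t']$. Set
\[
\tilde v_\mu(t')=A\sqrt{\Psi_\mu(t_0)}\;
1\{\text{the ideal phase of $\mu$ at $t'$ is loud}\}.
\]
Let $S'\subset S$ consist of the examples whose ideal phase is loud at some time
in $[t,t+b]$. Let $p_m(\tau)$ be the probability that a Poisson variable of mean
$\tau$ is divisible by $2m$. Then $p_m(\tau)\ge e^{-\tau}$, and
$p_m(\tau)\to e^{-\tau}$ as $m\to\infty$.

\begin{lemma}\label{le:scalar}
For $t\ge\sqrt n$ and $t',t''\in[t,t+b]$,
\begin{gather}
\|w(t')-\tilde v(t')\|^2/A^2=o_n(1),\qquad U(t')=U(t)+o_n(1),\label{ideal}\\
\alpha\eps\,\langle\tilde v(t'),\tilde v(t'')\rangle
=U(t)\,p_m(|t'-t''|)+o_n(1),\qquad
\frac{|S'|}{|S|}\le\frac{1+b}{2m}+o_n(1).\label{gram}
\end{gather}
For $t\le\sqrt n$, both $U(t)$ and $\|w(t)\|^2/A^2$ are $o_n(1)$. For all
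$t\ge0$,
\begin{equation}
Q_N(t)=Q_\rH(t)+U(t)+o_n(1),\qquad R_N(t)=R_\rH(t)+o_\eps(1).
\label{QR}
\end{equation}
\end{lemma}

\begin{proof}
With probability $1-o_n(1)$, a marked example has at most $2\sqrt n$
presentations in $(t_0,t+b]$, and all are proper. Its phase is then the ideal
one, and $\Psi_\mu$ changes by $o_n(1)$ because of~(\ref{slow}). With
Lemma~\ref{le:proper} this gives~(\ref{ideal}), and also $U(t_0)=U(t)+o_n(1)$.
The same argument, started from the empty record, gives the assertion for
$t\le\sqrt n$.

Condition on the training set and on the history up to $t_0$. The ideal phases
are then independent Poisson walks on $\mathbb Z_{2m}$. As $n\to\infty$ their
distributions at time $t$ become uniform, whatever their starting points. A
stationary walk is loud at both $t'$ and $t''$ with probability
$p_m(|t'-t''|)/2m$. It is loud at some time in $[t,t+b]$ with probability at
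most $(1+b)/2m$. Since $\alpha\eps A^2=2m$, the law of large numbers
gives~(\ref{gram}).

Finally, (\ref{split}) yields
\[
Q_N=|\bJ^\rH|^2+\frac{|S|}N\big(2\langle w,x^\rH\rangle+\langle w,Kw\rangle\big),
\qquad R_N=\bB\cdot\bJ^\rH+\frac{|S|}N\langle w,y\rangle .
\]
The terms linear in $w$ have mean size at most $C\eps A\to0$. The quadratic term
is $\alpha\eps\|w\|^2+o_\eps(1)$ by~(\ref{typical}), and this equals $U+o_n(1)$
by what we have just proved. With~(\ref{hebbpart}) we obtain~(\ref{QR}).
\end{proof}

\section{Field Distribution and Closure}
\label{sec:fields}

It remains to show that the marked examples measure $U$ correctly. During a
block of $b$ epochs, only the small subset $S'$ is loud. We will see that the
fields $h_\mu$ of the other marked examples fluctuate like Ornstein--Uhlenbeck
processes of variance $U$, however the loud examples and their amplitudes depend
on the training set.

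\begin{lemma}\label{le:bits}
For $t\ge\sqrt n$, the number of ones read by a marked example during $[t,t+b]$
is $b\,[\tfrac12g(U(t))+o_b(1)]$.
\end{lemma}

\begin{proof}
By Lemma~\ref{le:proper} we may assume that all its presentations in the block
are proper. Apart from at most one boundary term, its bits then come from every
second gap between these presentations: either all the odd gaps or all the even
gaps. We prove the estimate for both choices.

First replace $1\{r>1\}$ by a fixed Lipschitz function $\chi:\R\to[0,1]$, and
put
\[
q(U)=\tfrac12\,\E\,\chi\big(\sqrt{2U(1-e^{-\tau})}\,Z\big).
\]

\emph{Reduction to finitely many times.} By~(\ref{fields}), (\ref{typical}),
(\ref{xH}) and~(\ref{ideal}), for $t'$ in the block,
\begin{equation}
\|h(t')-x^\rH(t)-(K-I)\tilde v(t')\|^2=o_n(1).
\label{happrox}
\end{equation}
Together with~(\ref{gram}) and $1-p_m(\tau)\le\tau$, this gives
\begin{equation}
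\E\|h(t')-h(t'')\|^2\le36\,\bar U\,|t'-t''|+o_n(1).
\label{holder}
\end{equation}
Note that the constant does not depend on $m$. Take a grid of times $t_i$ in the
block, with spacing $1/b$. In each reading~(\ref{reading}), drop $e_\mu$ and
replace the two values of $h_\mu$ by those at the preceding grid times.
By~(\ref{decay}), (\ref{holder}) and the sampling principle, this changes
$b^{-1}\sum\chi(r_j)$ by $O(b^{-1/2})+o_n(1)$ in the mean.

Define
\[
\bV_i=\frac1N\sum_{\nu\in S'}\tilde v_\nu(t_i)\,\bxi_\perp^\nu .
\]
For $\mu\notin S'$, the entry $[(K-I)\tilde v(t_i)]_\mu$ is
$\bxi_\perp^\mu\cdot\bV_i$ plus a contribution from the teacher direction. The
latter has $\|\cdot\|$-norm at most $C\eps A\to0$. The term $x^\rH(t)$
in~(\ref{happrox}) cancels in the increments. For these $\mu$ we may therefore
use $\bxi_\perp^\mu\cdot\bV_i$ as the grid values. By~(\ref{typical})
and~(\ref{gram}),
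\begin{equation}
\bV_i\cdot\bV_{i'}=U(t)\,e^{-|t_i-t_{i'}|}+o_m(1),\qquad |S'|/|S|=o_m(1).
\label{cov}
\end{equation}

\emph{Gaussian statistics.} Given grid values $(f_i)$, a number $q\in[0,1]$ and
a set $\varpi$ of presentation times, form the increments $\tilde r_j$ as above.
Let
\[
\psi\big((f_i),q;\varpi\big)=\min\Big\{1,\ \max_{\rm odd/even}
\Big|\frac1b\sum_j\chi(\tilde r_j)-q\Big|\Big\}.
\]
Each $f_i$ enters at most two increments that are not identically zero. So
$\psi$ is Lipschitz in $((f_i),q)$, uniformly in $\varpi$. We apply
Lemma~\ref{le:gauss} of Appendix~\ref{app:estimates}, with $q=q(U(t))$. It shows
that the average of $\psi$ over the marked examples exceeds by at most $o_m(1)$
its mean for a Gaussian vector of covariance $(\bV_i\cdot\bV_{i'})$ and an
independent Poisson clock. This mean is uniformly continuous in the covariance
on bounded sets. By~(\ref{cov}) we may thus evaluate it for the stationary
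Ornstein--Uhlenbeck process of variance $U=U(t)$. For that process the grid can
be removed again, at a cost $O(b^{-1/2})$.

At Poisson times, this process is a stationary Markov chain. For $U>0$ its
transition operator has the eigenvalues $\E e^{-j\tau}=1/(1+j)$ on the Hermite
polynomials; the case $U=0$ is trivial. Its increments are distributed as
$\sqrt{2U(1-e^{-\tau})}\,Z$, and the covariances of bounded functions of them
decay geometrically, with ratio $\frac12$. There are $b/2+O(\sqrt b)$ gaps of
each parity. Hence the mean of $\psi$ is $O(b^{-1/2})$, uniformly in $U$.

We have shown that $\psi=o_b(1)$. The truncation at $1$ can be removed by the
Cauchy--Schwarz inequality, since the number of presentations divided by $b$ has
a bounded second moment. So $b^{-1}\sum\chi(r_j)=q(U(t))+o_b(1)$ for both
parities.

Finally, bound $1\{r>1\}$ above and below by Lipschitz functions that agree with
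it for $|r-1|>\iota$. Centred Gaussian densities are bounded near $1$, uniformly
in the variance. So the two values of $q(U)$ are $\frac12g(U)+O(\iota)$. Letting
$\iota\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We now regard $U$ as a function of $\theta=t/2n$, and set it to zero for
$\theta<0$. By Lemma~\ref{le:proper}, with probability $1-o_\eps(1)$ all
presentations of a marked example during the last $5n$ epochs were proper. With
probability $1-o_n(1)$, its record then consists of the last $2n$ bits it has
read, or of all of them if there are fewer. The bit of age $sn$ was read
$2sn+O(\sqrt n)$ epochs ago. Summing Lemma~\ref{le:bits} over blocks, and
discarding the first $\sqrt n$ epochs, we get, uniformly in $s\in[0,1]$,
\begin{equation}
\bar\omega(s)=g\big(\tilde U(\theta-s)\big)+o_b(1),\qquad
\tilde U(\theta)=g^{-1}\Big(k\int_0^{1/k}g\big(U(\theta-s')\big)\,ds'\Big).
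\label{record}
\end{equation}
This determines the first term of~(\ref{Psi}).

For the second term, consider the first bit. At bounded $t$ we have
$\|(K-I)w\|^2=o_n(1)$ by Lemma~\ref{le:scalar}. With~(\ref{xH}) and the sampling
principle, this gives $r_1=\bJ(0)\cdot\bxi^\mu+o_n(1)$. The empirical
distribution of $\bJ(0)\cdot\bxi^\mu$ over $S$ tends to that of $\sqrt{Q_0}\,Z$.
So the fraction of examples whose first bit is one is $\sigma(Q_0)+o_n(1)$. For
$\theta\le\frac32$, with probability $1-o_n(1)$, this bit is $\omega_{\rm old}$
and $|\omega|/n=\theta+o_n(1)$. For larger $\theta$, with probability
$1-o_n(1)$, we have $|\omega|\ge n$ and the second term vanishes.

Averaging~(\ref{Psi}) over $S$ therefore gives
\begin{equation}
U(\theta)=\hat U(\theta)+o_b(1),\qquad
\hat U(\theta)=F\Big(\int_0^1\kappa(s)\,\tilde U(\theta-s)\,ds\Big)
+\sigma(Q_0)\varphi(\theta).
\label{closure}
\end{equation}
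Both $U$ and $\hat U$ vanish for $\theta\le0$. We have $0\le\tilde U\le\bar U$,
and translations of $\kappa$ are continuous in $L^1$. So $\hat U$ has a modulus
of continuity on $\R$ that depends only on $F$, $\kappa$ and $\varphi$.
Substituting~(\ref{closure}) into the definition of $\tilde U$ now shows that
$\tilde U=\hat U+o_k(1)=U+o_k(1)$. By~(\ref{QR}) we may thus replace both $U$
and $\tilde U$ in~(\ref{closure}) by $u_N$, with an error $o_k(1)$.

Both expressions in~(\ref{volterra}) are consequently $o_k(1)$. Choose
$k,b,m,n,\eps,\zeta$ and $N_0$ in this order, so that $\eps,\gamma<\delta$, so
that the sum of the two means is below $\delta^2/2$, and so that
$\Prob(\cT)>1-\delta/2$. Markov's inequality gives the statement for finite $N$.
At fixed $\theta$ both expressions converge in probability to deterministic
limits (Appendix~\ref{app:limit}). Since $\delta<1$, these limits are at most
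$\delta$.
\end{proof}

\section{Chaotic Overtraining}

An approximate solution of a chaotic equation could still be periodic. To prove
Theorem~\ref{th:chaos} we must therefore also use the continuity of the limiting
curves in $Q_0$.

\begin{proof}[Proof of Theorem~\ref{th:chaos}]
We may assume $\delta<H_-/2$. Let $\Lambda(\theta)=(1-|\theta|)_+$. Choose a
Lipschitz function $f$ of period $\delta$ whose range is $[H_-/2,2H_+]$. Choose
a Lipschitz gate $\Gamma:\R\to[0,1]$ which is $0$ below $H_-/8$ and $1$ above
$H_-/4$. We use the three moving averages
\[
X_1=\int_{36}^{44}u(\theta-s)\,ds,\qquad
X_2=\int_{30}^{50}u(\theta-s)\,ds,\qquad
X_3=\int_{30}^{50}(s-40)\,u(\theta-s)\,ds,
\]
and the functions
\[
F=\Gamma(X_1)\,f(X_2)\,\Lambda\Big(\frac{X_3}{\max\{X_2,H_-/4\}}\Big),\qquad
\varphi(\theta)=\frac{2H_+}{\sigma(1)}\,\Lambda(\theta-2).
\]
Apply Theorem~\ref{th:main} with an accuracy $\delta'<\delta$ that is small in
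terms of $f$, $H_\pm$ and $\delta$. Constants in this proof depend only on these
data. Let $\mathcal J_0\subset(0,1]$ be the compact interval of $Q_0$ on which
$\hat H_0=2H_+\sigma(Q_0)/\sigma(1)$ runs through $[H_-/2,2H_+]$, and take
$Q_0\in\mathcal J_0$.

\emph{The train of peaks.} Starting from $\theta_0=2$, define recursively
\[
I_j=[\theta_j-2,\theta_j+2],\qquad W_j=\int_{I_j}u\,d\theta,\qquad
\theta_{j+1}=40+\frac1{W_j}\int_{I_j}\theta\,u\,d\theta,\qquad
\hat H_{j+1}=f(W_j).
\]
We claim that, with $C_1$ independent of $j$,
\begin{equation}
|u-\hat H_j\Lambda(\,\cdot-\theta_j)|\le C_1\delta'\ \text{ on }I_j,\qquad
|u|\le\delta'\ \text{ outside }\textstyle\bigcup_jI_j .
\label{train}
\end{equation}
For small $\delta'$, the first bound implies
\begin{equation}
|W_j-\hat H_j|\le4C_1\delta',\qquad W_j\ge H_-/3,\qquad
|\theta_{j+1}-\theta_j-40|\le\min\{\delta,\tfrac12\}.
\label{mass}
\end{equation}
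For $\theta<\theta_0+34$ we have $X_1=0$, and~(\ref{train}) follows directly
from~(\ref{volterra}). Suppose that it holds for $\theta<\theta_j+34$.

Take $\theta\in[\theta_j+34,\theta_j+46]$. The window $[\theta-50,\theta-30]$
contains $I_j$ and lies in $[\theta_j-16,\theta_j+16]$. On the rest of this
window $|u|\le\delta'$. Hence
\[
X_2=W_j+O(\delta'),\qquad X_3=W_j\,(\theta-\theta_{j+1})+O(\delta').
\]
The constants here are numerical. In particular they do not involve $C_1$, so
errors do not accumulate. It follows that $F=0$ unless
$|\theta-\theta_{j+1}|\le\frac32$. In that case $[\theta-44,\theta-36]$ contains
$I_j$, so $\Gamma(X_1)=1$ and
$F=\hat H_{j+1}\Lambda(\theta-\theta_{j+1})+O(\delta')$. This fixes $C_1$ and
proves~(\ref{train}) in the present range.

For $\theta\in(\theta_j+46,\theta_{j+1}+34)$, the window $[\theta-44,\theta-36]$
lies between $I_j$ and $I_{j+1}$. So $|X_1|\le8\delta'$, $F=0$ and
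$|u|\le\delta'$. This completes the induction.

\emph{The choice of $Q_0$.} Since $u$ is continuous in $(\theta,Q_0)$, all of
$\theta_j$, $W_j$ and $\hat H_j$ are continuous functions of
$Q_0\in\mathcal J_0$. Suppose that $\hat H_j$ takes every value in
$[H_-/2,2H_+]$ on a compact interval $\mathcal J_j\subset\mathcal J_0$.
By~(\ref{mass}) and the intermediate value theorem, $W_j$ maps some compact
subinterval $\mathcal J_{j+1}$ exactly onto $[H_j-\delta/2,H_j+\delta/2]$. This
is a full period of $f$. So $\hat H_{j+1}$ takes every value in $[H_-/2,2H_+]$
on $\mathcal J_{j+1}$, and we can continue.

The nested intervals have a common point $Q_0$. For this point
$|W_j-H_j|\le\delta/2$ for every $j$. If $5C_1\delta'\le\delta/2$,
then~(\ref{train}) and~(\ref{mass}) give~(\ref{peaks}).
\end{proof}

\section{Comparison with Infinite Training Sets}

We return to the original unit of time. With a fresh example at every step, the
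standard equations of on-line learning~\cite{MC} read
\begin{equation}
\frac{dR}{dt}=-\gamma R+\E[yG],\qquad
\frac{dQ}{dt}=-2\gamma Q+2\E[xG]+\E[G^2],
\label{fresh}
\end{equation}
where $x=Ry+\sqrt{Q-R^2}\,Z$ and $Z$ is independent of $(y,z)$.

\begin{proposition}\label{pr:fresh}
The rules in Theorems~\ref{th:main} and~\ref{th:chaos} can be chosen so that,
for all $Q_0\in[0,1]$ and $t\ge0$, the solution of~(\ref{fresh}) with $Q(0)=Q_0$
and $R(0)=0$ is within $\delta$ of the Hebbian solution~(\ref{hebb}) with
$\alpha=\infty$.
\end{proposition}

\begin{proof}
The initial state has $\lambda_0=0$, so $|\Phi(x)|\le CM$ for $x\ge-M$. If
$Q\le4$, then $\Prob(x<-M)\le e^{-M^2/8}$, which is smaller than any power of
$\eps$. Also $\E[x^2+y^2\,|\,z\in\cM]\le C$. So for $Q\le4$ the modification
changes the right-hand sides of~(\ref{fresh}) by $O(\eps M^2)$, which is
$o(\gamma)$ by~(\ref{parameters}). In the time variable $\gamma t$ the equations
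become
\[
R'=\rho-R+o(1),\qquad Q'=2(\rho R-Q)+\gamma+o(1)\qquad(\eps\to0).
\]
This is a uniformly small perturbation of a stable linear system, whose solution
has $Q\le1+\gamma/2$. The perturbed solution therefore never reaches $Q=4$, and
it stays within $o(1)$ of the unperturbed one at all times. In the construction,
$\eps$ could be any sufficiently small number.
\end{proof}

\section{Discussion}

The exactly solvable Hebbian case is not representative of on-line learning with
restricted training sets, even among convex losses. For Gaussian inputs and
continuously distributed outputs, changing the treatment of an arbitrarily small
fraction of the examples is enough to superpose chaotic dynamics on the Hebbian
solution. This holds at every finite $\alpha$, with a rule that depends on
$\alpha$. It follows that no general convergence theorem can hold for the
mean-field limit of multi-pass stochastic gradient descent under convexity and
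positive weight decay alone. Stationary-state theories need further hypotheses
on the rule.

One useful hypothesis is a bound on the curvature. Suppose that
$-c\le\partial_xG\le0$ with $c<2$. For large $N$, with high probability, every
step~(\ref{update}) then has a Jacobian of norm at most $1-\gamma/N$. The
initial state is forgotten at rate $\gamma$, as in the Hebbian case. Our rules
have $-2\le\partial_xG\le0$ outside the thin set $\cE$. On $\cE$ the loss has
smoothed kinks, as a smoothed perceptron or hinge loss does.

Some limitations should be kept in mind. The losses are engineered, the decay
rate is very small, and we have not estimated the time scales or the system
sizes required. Theorem~\ref{th:main} bounds the residual of the delay equation;
it does not assert closeness to one particular exact solution. The continuous
output was used only to single out a fixed, rare group of examples. We do not
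know whether macroscopic chaos can occur with strictly binary, balanced outputs,
or for any of the standard learning rules.

\appendix

\section{Existence and Continuity of the Limiting Curves}
\label{app:limit}

We use the following special case of the main theorem of Fan and
Wang~\cite{FW}, with batch size one. Regard $G$ as a function of $x$, $y$ and
the teacher's noise variable. If it is twice continuously differentiable, with
bounded first and second derivatives, then for each fixed $t$ the values of
$\bJ^2$ and $\bB\cdot\bJ$ after $\lfloor Nt\rfloor$ steps converge to
deterministic limits. By rotational invariance we may take
$\bB=N^{-1/2}(1,\ldots,1)$, which meets their assumption on the teacher.

Our rules are smooth only in $x$, so an approximation is needed. In this
appendix the rule and the time horizon are fixed, and $C$ may depend on both.
Means are restricted to the event that the input matrix has norm at most
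$C\sqrt N$, whose probability tends to one.

Let $G$ be bounded at $x=0$ and Lipschitz in $x$, uniformly in the example. Run
$G$ and a second rule $G'$ with the same sequence of examples. Put
\[
\bD=\bJ-\bJ',\qquad \mathcal D=\frac1p\sum_\mu(G-G')^2(\bJ'\cdot\bxi^\mu;\mu).
\]
Suppose that example $\mu$ is presented. The resulting increase of $|\bD|^2$ is
at most $(C/N)$ times $(\bxi^\mu\cdot\bD)^2+(G-G')^2$. The mean of this bound
over $\mu$ is at most $(C/N)(|\bD|^2+\mathcal D)$, and its maximum is at most
$C(|\bD|^2+\mathcal D)$. So for $j=1,2$ the conditional mean of $|\bD|^{2j}$
grows by at most $(C/N)(|\bD|^{2j}+\mathcal D^j)$ per step. Gr\"onwall's
inequality gives
\begin{equation}
\E|\bD(t)|^{2j}\le C\Big(\E|\bD(0)|^{2j}+\sup_{t'\le t}\E\,\mathcal D(t')^j\Big),
\qquad j=1,2 .
\label{gronwall}
\end{equation}

Taking $G'=0$ shows that $\E|\bJ|^4\le C$. Next let $G'$ equal $G$, except that
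it vanishes on example $\mu$. Then $\bJ'$ is independent of $\bxi^\mu$, so
$\E(\bJ'\cdot\bxi^\mu)^4\le C$; for this bound we restrict only the norm of the
matrix of the other inputs. By~(\ref{gronwall}), $\E|\bD|^4\le C/N^2$.
Consequently
\begin{equation}
\E\,x_\mu^4\le C,
\label{fourth}
\end{equation}
uniformly over rules with a given Lipschitz constant and a given bound at $x=0$.

Now approximate~(\ref{rule}) as follows. Replace $x$ by a smooth bounded
$1$-Lipschitz function, with bounded second derivative, which equals $x$ for
$|x|\le1/\iota$. Replace each indicator by a smooth, compactly supported,
$[0,1]$-valued function of $y$ and the noise, which agrees with it outside a set
of probability $\iota$. The resulting rule $G'$ is covered by~\cite{FW}.
By~(\ref{fourth}) for $G'$, we have $\E\mathcal D\to0$ as $\iota\to0$, uniformly
in $N$. So~(\ref{gronwall}) shows that the limits for $G'$ converge as
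$\iota\to0$, and that the observables for $G$ converge in probability to the
same values. The same argument applies to $\bJ^\rH$.

Per step, $\bJ$ has a drift of size $O((1+|\bJ|)/N)$ and a mean square increment
$O((1+|\bJ|^2)/N)$. By Doob's inequality, its maximal displacement over
$\iota N$ steps has mean square $O(\iota)$. This gives continuity of the limits
in $t$, and shows that Poisson timing does not change them. It also shows that
$Q_N$ is bounded in probability, uniformly on compact time intervals, so the
integral in~(\ref{volterra}) converges as well. Finally, (\ref{gronwall}) with
$G'=G$ and proportional initial vectors shows that the limits are Lipschitz in
$\sqrt{Q_0}$, locally uniformly in $t$.

\section{Two Estimates on the Fields}
\label{app:estimates}

The first estimate says that the Hebbian updates keep the fields from lingering
near the kinks of the loss. Its proof uses~(\ref{apriori}), but not
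Lemma~\ref{le:proper}.

\begin{lemma}\label{le:edges}
In any interval of one epoch, a marked example spends a time $o_\zeta(1)$ with
its field in $\cE$.
\end{lemma}

\begin{proof}
Here constants may depend on $\eps$, but not on $\zeta$, $N$ or the time. Choose
a smooth convex function $f$ with $f(0)=0$, $|f'|\le2\zeta$, bounded third
derivative, and $f''=1$ on $\cE$. A presentation of example $\nu$ changes
$x_\mu$ by
\[
\Delta_{\mu\nu}=K_{\mu\nu}G(x_\nu,z^\nu)-\gamma x_\mu/N .
\]
The drift of $f(x_\mu)$ is $\sum_\nu[f(x_\mu+\Delta_{\mu\nu})-f(x_\mu)]$. By
convexity, each term is at least $f'(x_\mu)\Delta_{\mu\nu}$.

If $x_\mu\in\cE$ and $\nu\notin S$, then
$\Delta_{\mu\nu}=\pm\gamma K_{\mu\nu}+O(1/N)$, and we can expand to second
order. On $\cT$ these increments are $O(N^{-1/3})$, and their squares sum to at
least $\alpha\gamma^2/3$ for large $N$. The third-order terms vanish as
$N\to\infty$. So for large $N$ the drift is at least
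\[
\frac{\alpha\gamma^2}8\,1\{x_\mu\in\cE\}-2\zeta\,\Big|\sum_\nu\Delta_{\mu\nu}\Big| .
\]
The full matrix $(K_{\mu\nu})$ has bounded norm. So the average of
$|\sum_\nu\Delta_{\mu\nu}|$ over $\mu\in S$ is at most $C(1+\|x\|)$, and its mean
is bounded by~(\ref{apriori}). Likewise $\E|f(x_\mu)|\le C\zeta$. Integrating
the drift over one epoch bounds the mean time spent in $\cE$ by $C\zeta$.
\end{proof}

The second estimate says that no small subset of the marked examples can make
the fields of the others look non-Gaussian. Let $\varpi_\mu$ be the set of
presentation times of $\mu$ in a given block. Conditionally on $S$, the pairs
$(\bxi_\perp^\mu,\varpi_\mu)$ are independent copies of a pair
$(\bxi_\perp,\varpi)$ with independent components.

\begin{lemma}\label{le:gauss}
Let $\psi(f,q;\varpi)\in[0,1]$ be $L$-Lipschitz in $(f,q)\in\R^j\times[0,1]$.
Given $\iota,\varrho>0$ there is an $\iota'>0$, depending only on $j$, $L$,
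$\iota$ and $\varrho$, such that the following holds with probability tending to
one as $|S|\to\infty$. For all $S'\subset S$ with $|S'|\le\iota'|S|$, all
$\bV_1,\ldots,\bV_j$ of length at most $\varrho$ in the span of
$\{\bxi^\nu_\perp:\nu\in S'\}$, and all $q\in[0,1]$,
\[
\frac1{|S|}\sum_{\mu\in S\setminus S'}
\psi\big((\bxi_\perp^\mu\cdot\bV_i)_i,q;\varpi_\mu\big)
\le\E_{\bxi_\perp,\varpi}\,\psi\big((\bxi_\perp\cdot\bV_i)_i,q;\varpi\big)+\iota .
\]
\end{lemma}

\begin{proof}
Fix $S'$ and condition on its inputs. The projections of the remaining marked
inputs onto their span form a standard Gaussian matrix, with at most $|S|$ rows
and $\iota'|S|$ columns. Its norm is at most $3\sqrt{|S|}$, except with
probability $2e^{-|S|/2}$. On this event, both sides of the inequality are
$3L$-Lipschitz in $(\bV_1,\ldots,\bV_j,q)$.

It therefore suffices to prove the inequality, with $\iota/2$ in place of
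$\iota$, on a net of mesh $\iota/12L$. Such a net has at most
$C_2^{\,j\iota'|S|+1}$ points, where $C_2$ depends only on $j$, $L$, $\iota$ and
$\varrho$. At each point, Hoeffding's inequality bounds the probability of
failure by $e^{-\iota^2|S|/2}$. There are at most $(e/\iota')^{\iota'|S|}$
choices of $S'$. For small $\iota'$ the union bound tends to zero.
\end{proof}

\end{document}
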